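# An Exact Convergence Criterion for Filtering with Discrete Noisy Data on Quasi-Uniform Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone filter methods for integral equations of the first kind whose data are sampled on quasi-uniform grids in an interval and carry white noise. Groetsch and Vogel gave a sufficient condition for convergence under the hypothesis that the discrete singular system imitates the continuous one. We remove this hypothesis and obtain a necessary and sufficient condition for mean square convergence throughout the class of kernels with a given eigenvalue decay and a given modulus of continuity in the mean, the modulus being subject to a mild growth restriction. The condition is made explicit for Tikhonov regularization, spectral truncation, and Landweber iteration. For these methods, with parameter $\alpha\to0$, eigenvalues of order $i^{-p}$, and Hölder exponent $0<\theta<1$, $\theta\le (p-1)/2$, it reads $\alpha^{-1}=o(n^{q/(q+1)})$, where $q=\min\{p,\,1+2\theta(p+1)\}$ and $n$ is the number of samples.

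## 1. Introduction.

Indirect measurements are often modelled by an equation of the first kind,

$$(Kx)(s)=\int_a^b k(s,t)x(t)\,dt=g(s),\qquad 0\le s\le 1, \tag{1}$$

where $K:L^2[a,b]\to L^2[0,1]$ is compact and of infinite rank. We suppose that (1) is solvable and denote by $x\in N(K)^\perp$ its solution of least norm. The positive eigenvalues $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ of $K^*K$ tend to zero, so the problem is ill-posed.

When $g$ is observed with error at $n$ points, $K$ is replaced by a sampled operator $K_n$. Let $\lambda_{1n}\ge\dots\ge\lambda_{nn}\ge0$ be the leading eigenvalues of $K_n^*K_n$. A filter method multiplies the $i$th singular component of the least squares solution by $w_\alpha(\lambda_{in})$. By a *filter* we mean a family of nondecreasing functions $w_\alpha:[0,\infty)\to[0,1]$ with $w_\alpha(0)=0$ and $w_\alpha(\lambda)\to1$ as $\alpha\to0$ for each $\lambda>0$.

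The familiar examples are Tikhonov regularization, spectral truncation, and Landweber iteration, with

$$w_\alpha(\lambda)=\frac{\lambda}{\lambda+\alpha},\qquad w_\alpha(\lambda)=\mathbf 1_{\{\lambda\ge\alpha\}},\qquad w_{1/m}(\lambda)=1-(1-\lambda)_+^m,$$

respectively. The last formula represents $m$ iterations when $\|K_n\|\le1$. All three filters are *standard*, meaning that $w_\alpha(\lambda)\le C\lambda/\alpha$ and $w_\alpha(\alpha)\ge1/C$ for some constant $C$. The first and third are of *Tikhonov type*, meaning that $w_\alpha(\lambda)\asymp\min(1,\lambda/\alpha)$. Here and below, $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants independent of $n$, $\alpha$, and the running variables.

Groetsch and Vogel [5] treated continuous kernels whose eigenvalues decay at a rate $\lambda_i$. Their sufficient condition for convergence is that $\alpha\to0$ and

$$\sum_{i=1}^n w_\alpha(\lambda_i)^2/\lambda_i=o(n). \tag{2}$$

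They assume that $\lambda_{in}\asymp\lambda_i$ uniformly for $i\le n$, and they make a similar assumption on the discrete singular coefficients of $x$. These assumptions are hard to verify for a given kernel.

Our aim is to find the correct condition when both assumptions are dropped and the grids are quasi-uniform. We bound the discrete eigenvalues that violate $\lambda_{in}\asymp\lambda_i$ in terms of a modulus of continuity of the kernel (Theorem 2). We then show that, up to constants and along a subsequence of the grids, every violation allowed by this bound occurs for some kernel with exactly the eigenvalues $\lambda_i$ (Theorem 3). The main result, Theorem 4, follows. For any filter it gives a necessary and sufficient condition for convergence throughout the class of kernels with a given decay rate and a given modulus satisfying (4) below.

In particular, for standard filters and $\lambda_i=i^{-p}$, condition (2) is sufficient throughout a nonempty Hölder class of exponent $\theta\in(0,1)$ if and only if $\theta\ge (p-1)/(2p+2)$. Except in part (b) of the Corollary, necessity refers to a class of kernels and not to each of its members.

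The eigenvalue assumption goes back to Wahba [12], and a one-sided form of it is still in use; see Ling and Zhang [7]. Lukas [8] and Nychka and Cox [10] obtained rates for Tikhonov regularization under polynomial decay and hypotheses on the quadrature error. Newsam [9] carried eigenvalue bounds based on smoothness over to discretized operators. Griebel and Jahn [4] analyzed truncation on uniform grids for a Green's function and for $C^2$ kernels. General filters were studied by Bissantz et al. [1], who filter the continuous operator, and, for random sampling points, by Blanchard and Mücke [2] and Li et al. [6].

Closest to our positive results is the work of Chen, Zhang, and Zou [3] on Tikhonov regularization. They control the discrete eigenvalues by sampling inequalities, in the tradition of Utreras [11], whose remainder must be $O(n^{-p})$. Our Lemma 2 is an inequality of the same kind, with a free scale and a remainder measured by its trace. We know of no earlier counterpart of Theorems 3 and 4 or of the threshold for $\theta$.

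## 2. Noisy Data on Quasi-Uniform Grids.

Fix a sequence of grids $0\le s_1<\dots<s_n\le1$, whose points may depend on $n$, such that for some $\kappa\ge1$

$$s_{j+1}-s_j\ge\frac1{\kappa n},\qquad \max_{0\le s\le 1}\min_j|s-s_j|\le\frac\kappa n . \tag{3}$$

The data are $d_j=g(s_j)+\varepsilon_j$, where the $\varepsilon_j$ are uncorrelated with mean zero and variance $\sigma^2>0$. We give $\mathbb R^n$ the inner product $\langle u,v\rangle=n^{-1}\sum u_jv_j$ and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Put $k_s=k(s,\cdot)$ and $(K_nx)_j=(x,k_{s_j})$. With $u\otimes u=(\cdot,u)u$ we have

$$T:=K^*K=\int_0^1k_s\otimes k_s\,ds,\qquad T_n:=K_n^*K_n=\frac1n\sum_{j=1}^nk_{s_j}\otimes k_{s_j}.$$

If $\{\varphi_{in},\psi_{in};\lambda_{in}^{1/2}\}$ is a singular system for $K_n$, the filtered approximation is

$$x_{n,\alpha}=\sum_{\lambda_{in}>0}w_\alpha(\lambda_{in})\lambda_{in}^{-1/2}\langle d,\psi_{in}\rangle\varphi_{in}.$$

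Throughout, $\alpha=\alpha(n)$ is deterministic and tends to zero. *Convergence* means $E\|x_{n,\alpha}-x\|^2\to0$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that, for some $\beta\in(0,1)$,

$$\omega(0+)=0,\qquad \omega(ch)\le c^\beta\omega(h)\quad(c\ge1,\ h>0). \tag{4}$$

Such a function is continuous. Given a modulus $\omega$ and a positive nonincreasing sequence $(\lambda_i)$, let $\mathcal K$ be the class of kernels with

$$\|k_s-k_{s'}\|\lesssim\omega(|s-s'|),\qquad \lambda_i(K)\asymp\lambda_i, \tag{5}$$

where the constants may depend on the kernel. We assume that $\mathcal K$ is nonempty, which implies $\sum\lambda_i<\infty$. Whenever $s\mapsto k_s$ is continuous in $L^2$, the first condition in (5) holds for some modulus with $\beta=1/2$: take for $\omega^2$ a concave majorant, vanishing at $0$, of the squared modulus of continuity.

Set $f_\alpha(\lambda)=w_\alpha(\lambda)^2/\lambda$ and $f_\alpha(0)=0$. As in [5], we first split the error into a deterministic part and a random part.

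**LEMMA 1.** *We have $E\|x_{n,\alpha}-x\|^2=D_n+\sigma^2V_n/n$, where*

$$D_n=\|x-w_\alpha(T_n)x\|^2,\qquad V_n=\sum_{i=1}^nf_\alpha(\lambda_{in}).$$

*Proof.* Since $\langle K_nx,\psi_{in}\rangle=\lambda_{in}^{1/2}(x,\varphi_{in})$,

$$x_{n,\alpha}=w_\alpha(T_n)x+\sum_{\lambda_{in}>0}w_\alpha(\lambda_{in})\lambda_{in}^{-1/2}\langle\varepsilon,\psi_{in}\rangle\varphi_{in}.$$

The $\varphi_{in}$ are orthonormal, and each $\langle\varepsilon,\psi_{in}\rangle$ has mean zero and variance $\sigma^2/n$. □

Both parts will be estimated through the following comparison. We put $\lambda_{in}=0$ for $i>n$.

**LEMMA 2.** *For each $k\in\mathcal K$ there is $C\ge1$ with the following property. For all $n$ and all $r\ge1$ there are positive operators $F$, $F'$ such that*

$$\begin{aligned}T_n&\le4\kappa rT+F, &\operatorname{tr}F&\le C\omega(1/(nr))^2,\\ T&\le4\kappa T_n+F', &\operatorname{tr}F'&\le C\omega(1/n)^2,\end{aligned} \tag{6}$$

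*and moreover*

$$\sum_{i\ge1}(\lambda_{in}-Cr\lambda_i)_+\le C\omega(1/(nr))^2,\qquad \sum_{i\ge1}(\lambda_i-C\lambda_{in})_+\le C\omega(1/n)^2. \tag{7}$$

*Proof.* We use the inequality $u\otimes u\le2v\otimes v+2(u-v)\otimes(u-v)$. Let $h=1/(2\kappa nr)$ and choose intervals $J_j\subset[0,1]$ of length $h$ with $s_j\in J_j$. By (3) their interiors are disjoint. Take $u=k_{s_j}$ and $v=k_s$, and average over $s\in J_j$ and then over $j$. This gives $T_n\le 2(nh)^{-1}T+F$ with $\operatorname{tr}F\lesssim\omega(h)^2$, which is the first line of (6).

For the second line take $u=k_s$ and $v=k_{s_j}$, where $s_j$ is the grid point nearest to $s$, and integrate over $s$. Each $s_j$ is used on a set of length at most $2\kappa/n$, and $\|u-v\|\lesssim\omega(\kappa/n)\le\kappa\omega(1/n)$.

If $X\le Y+F$ for positive trace class operators $X,Y,F$, the min-max principle shows that the $i$th eigenvalue $\nu_i(Y+F)$ is at least as large as both $\nu_i(X)$ and $\nu_i(Y)$. This yields the classical bound

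$$\sum_i(\nu_i(X)-\nu_i(Y))_+\le\sum_i(\nu_i(Y+F)-\nu_i(Y))=\operatorname{tr}F.$$

Hence (7) follows from (5) and (6) after enlarging $C$. □

**THEOREM 1.** *If $k\in\mathcal K$ and $x\in N(K)^\perp$, then $D_n\to0$.*

*Proof.* Let $\eta>0$ and let $P$ be the spectral projection of $T_n$ for $[0,\eta]$. By (6),

$$\|PK^*\|^2=\|PTP\|\le4\kappa\eta+C\omega(1/n)^2.$$

Monotonicity of the filter gives $D_n^{1/2}\le\|Px\|+(1-w_\alpha(\eta))\|x\|$. Therefore, for every $z\in L^2[0,1]$,

$$\limsup_{n\to\infty} D_n^{1/2}\le\|x-K^*z\|+2(\kappa\eta)^{1/2}\|z\|.$$

Let $\eta\to0$ and use the density of the range of $K^*$ in $N(K)^\perp$. □

The random part depends on where the discrete eigenvalues can lie. Let $I\subset\{1,\dots,n\}$ and $B\ge1$. For a family $(t_i)_{i\in I}$ of nonnegative numbers put $r_i=\max(1,t_i/\lambda_i)$, so that $r_i\lambda_i=\max(\lambda_i,t_i)$. We call the family *$(n,B)$-admissible* if

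$$\sum_{i\in I,\ r_i\ge r}r_i\lambda_i\le B\,\omega(1/(nr))^2\qquad\text{for all }r\ge1. \tag{8}$$

Subfamilies of an admissible family are admissible. The idea behind (8) is that sampling magnifies an eigenvalue $r$ times when the singular function has spikes of width $1/(nr)$ at the grid points, and $\omega$ limits the height of such spikes in the kernel.

**THEOREM 2.** *For each $k\in\mathcal K$ there is $B\ge1$ such that, for every $n$, the eigenvalues $\lambda_{in}$, $i\le n$, with $\lambda_{in}\notin[\lambda_i/B,\,B\lambda_i]$ form an $(n,B)$-admissible family.*

*Proof.* Take $B=16C^3$, with $C$ from Lemma 2, and let $I$ be the set of these exceptional indices. Suppose first that $r\ge2C$. If $r_i\ge r$, then $r_i\lambda_i=\lambda_{in}\le2(\lambda_{in}-r\lambda_i/2)$. The first inequality in (7), with $r/(2C)$ in place of $r$, gives

$$\sum_{i\in I,\ r_i\ge r}r_i\lambda_i\le2C\,\omega(2C/(nr))^2\le8C^3\omega(1/(nr))^2.$$

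Taking $r=2C$ shows that the indices with $\lambda_{in}>B\lambda_i$ contribute at most $2C\omega(1/n)^2$ to $\sum_Ir_i\lambda_i$. The other indices in $I$ satisfy $r_i\lambda_i=\lambda_i\le2(\lambda_i-C\lambda_{in})$, so by (7) they also contribute at most $2C\omega(1/n)^2$. Thus for $1\le r\le2C$,

$$\sum_{i\in I}r_i\lambda_i\le4C\omega(1/n)^2\le16C^3\omega(1/(nr))^2.\qquad\square$$

The next theorem is a converse. Its proof is a gliding hump construction.

**THEOREM 3.** *Let $B\ge1$. For each $n$ in an infinite set $\mathcal N$, let $(t_{in})_{i\in I_n}$ be $(n,B)$-admissible, with $1\le|I_n|\le n/(32\kappa)$. Then there is $k\in\mathcal K$, with $\lambda_i(K)=\lambda_i$ for all $i$, such that for infinitely many $n\in\mathcal N$ all the numbers $t_{in}$, counted with multiplicity, are eigenvalues of $T_n$.*

*Proof.* Call an orthonormal sequence $(\psi_i)$ of continuous functions on $[0,1]$ *regular* if

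$$\sum_i\lambda_i|\psi_i(s)-\psi_i(s')|^2\lesssim\omega(|s-s'|)^2. \tag{9}$$

For a regular sequence and any orthonormal sequence $(\varphi_i)$ in $L^2[a,b]$, put

$$k_s=\sum_i\lambda_i^{1/2}\psi_i(s)\varphi_i. \tag{10}$$

The series converges for almost every $s$ because $\sum\lambda_i<\infty$, and then for every $s$ by (9). It defines a kernel in $\mathcal K$ with $\lambda_i(K)=\lambda_i$. We shall construct a suitable regular sequence.

*Step 1: a regular sequence vanishing on $[1/2,1]$.* The left singular functions $\psi_i^0$ of any kernel in $\mathcal K$ form a regular sequence, by (5) and Bessel's inequality. Choose a Lipschitz function $\chi$ vanishing on $[1/2,1]$ with $\int_0^1\chi^2=1$, and put

$$\rho(s)=\int_0^s\chi^2,\qquad \tilde\psi_i(s)=\chi(s)\psi_i^0(\rho(s)).$$

A change of variables shows that the $\tilde\psi_i$ are orthonormal. They are regular because $\chi$ and $\rho$ are Lipschitz, $\sum\lambda_i\psi_i^0(s)^2$ is bounded, and (4) gives $\omega(ch)\lesssim\omega(h)$ for fixed $c$ and $h\lesssim\omega(h)$ for $h\le1$.

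*Step 2: choice of the grids.* We choose $n_1<n_2<\cdots$ in $\mathcal N$ inductively. At stage $l$ we replace $\tilde\psi_i$, for $i\in I_{n_l}$, by a continuous piecewise linear function $\psi_i$ with finitely many breakpoints and support in $(1/2,1)$. For such $i$ write $t_i=t_{in_l}$, $r_i=\max(1,t_i/\lambda_i)$, and $h_i=1/(n_lr_i)$.

Suppose the earlier stages are complete. Let $Z$ be the finite set consisting of $1/2$, $1$, the points of the grids already chosen, and the breakpoints of the functions already constructed. Put $\eta=1/(2\kappa)$.

By (3), the $n$th grid has at least $n/(4\kappa)-1$ points in $(1/2,1)$. Group them into disjoint consecutive triples, leaving at most two over. To the triple $s_j,s_{j+1},s_{j+2}$ attach the *cell* $[s_j-\eta/n,\ s_{j+2}+\eta/n]$. The cells have disjoint interiors, so at most $2|Z|$ of them meet $Z$. For large $n$ we can therefore select $M$ cells that avoid $Z$, where $M$ is a power of two with $n/(32\kappa)\le M\le n/(16\kappa)$.

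By (8), $\lambda_i\le B\omega(1/n)^2$ for $i\in I_n$, so $\min I_n\to\infty$. We take $n=n_l$ so large that the cells can be selected and, if $l>1$,

- $I_n$ is disjoint from the earlier index sets;
- $1/n\le h_i$ for every index $i$ of an earlier stage;
- $\omega(1/n)^2\le\frac12\omega(1/n_{l-1})^2$.

*Step 3: the new functions.* For $m=1,\dots,M$, choose a Euclidean unit vector $e_m\in\mathbb R^n$, supported on the $m$th selected triple, that is orthogonal to the samples of every affine function. Since $|I_n|\le M$, we can assign to the indices $i\in I_n$ distinct rows $(H_{im})_m$ of a Hadamard matrix of order $M$. The vectors

$$v_i=(n/M)^{1/2}\sum_{m=1}^MH_{im}e_m$$

are orthonormal for $\langle\cdot,\cdot\rangle$, and their entries satisfy $|v_{ij}|\le(32\kappa)^{1/2}$.

Fix, for all stages, an even continuous piecewise linear function $\zeta$ supported in $[-\eta/3,\eta/3]$, with $\zeta(0)=1$, $|\zeta|\le1$, and $\int\zeta=0$. Then $z:=\int\zeta^2<1$. Define

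$$u_i(y)=(t_i/\lambda_i)^{1/2}\zeta(r_iy)+c_i\zeta(y-2\eta/3).$$

The supports of the two terms do not overlap, and the square of the first has integral at most $z$. So we can choose $c_i\in[0,z^{-1/2}]$ with $\int u_i^2=1$. The function $u_i$ is supported in $[-\eta,\eta]$ and is orthogonal to all affine functions. Now set

$$\psi_i(s)=\sum_{j=1}^nv_{ij}\,u_i(n(s-s_j)),\qquad i\in I_n.$$

By (3) the supports of the summands do not overlap. Hence, for $i,i'\in I_n$,

$$\int_0^1\psi_i\psi_{i'}=\langle v_i,v_{i'}\rangle\int u_iu_{i'}=\delta_{ii'},\qquad \psi_i(s_j)=(t_i/\lambda_i)^{1/2}v_{ij}.$$

The functions of earlier stages are affine on each selected cell. Thus each new function is orthogonal to them, both in $L^2$ and after sampling on the $n_l$th grid. The same holds for all the $\tilde\psi_{i'}$, which vanish on the cells. Finally, the new functions vanish on all grids chosen earlier.

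Let $I=\bigcup_lI_{n_l}$ and put $\psi_i=\tilde\psi_i$ for $i\notin I$. The sequence $(\psi_i)$ is orthonormal.

*Step 4: regularity.* By (8) and the monotonicity of $\omega$, each stage satisfies

$$\sum_{i\in I_{n_l},\ h_i\le h}r_i\lambda_i\le B\,\omega(\min(h,1/n_l))^2\qquad(h>0).$$

Given $h$, let $l$ be the first stage containing an index with $h_i\le h$. Then $1/n_{l+1}\le h$, so the later stages together contribute at most $2B\omega(1/n_{l+1})^2\le2B\omega(h)^2$. Therefore

$$\sum_{i\in I,\ h_i\le h}r_i\lambda_i\le3B\omega(h)^2\qquad(h>0). \tag{11}$$

For $i\in I$ we have $|\psi_i|\lesssim r_i^{1/2}$ and $|\psi_i'|\lesssim r_i^{1/2}/h_i$, with constants independent of the stage. Put $h=|s-s'|$ and group the indices by the least $m\ge0$ with $h_i\le2^mh$. By (11) and (4),

$$\sum_{i\in I}\lambda_i|\psi_i(s)-\psi_i(s')|^2\lesssim\sum_{i\in I}r_i\lambda_i\min(1,h/h_i)^2\lesssim\sum_{m\ge0}4^{-m}\omega(2^mh)^2\lesssim\omega(h)^2,$$

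since $\beta<1$. Together with Step 1, this proves (9).

*Step 5: the discrete eigenvalues.* For the kernel (10), the range of $T_n$ lies in the closed span of the $\varphi_i$, and

$$(T_n\varphi_i,\varphi_{i'})=(\lambda_i\lambda_{i'})^{1/2}\,\frac1n\sum_j\psi_i(s_j)\psi_{i'}(s_j).$$

If $n=n_l$ and $i\in I_n$, Step 3 shows that this equals $t_i\delta_{ii'}$ for every $i'\ge1$. Hence $T_n\varphi_i=t_i\varphi_i$. □

We can now state the criterion. For $B\ge1$ define

$$S_n(B)=\sum_{i=1}^n\frac{w_\alpha(B\lambda_i)^2}{\lambda_i},\qquad A_n(B)=\sup\Big\{\sum_{i\in I}f_\alpha(t_i):\ (t_i)_{i\in I}\text{ is $(n,B)$-admissible}\Big\}.$$

Both quantities are computed from the filter, the decay rate, and the modulus alone. The sum in (2) is $S_n(1)$, while $A_n$ measures the additional amplification of noise that sampling can cause.

**THEOREM 4.** *Let the grids satisfy (3), let $\omega$ satisfy (4), let $\mathcal K$ be nonempty, and let $\alpha\to0$. For any filter, $E\|x_{n,\alpha}-x\|^2\to0$ for every $k\in\mathcal K$ and every $x\in N(K)^\perp$ if and only if*

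$$S_n(B)+A_n(B)=o(n)\qquad\text{for every }B\ge1.$$

*If this condition fails, there is a kernel in $\mathcal K$ for which convergence fails for every $x$.*

*Proof.* By Lemma 1 and Theorem 1, convergence for a given kernel and any given $x$ is equivalent to $V_n=o(n)$.

Fix $k\in\mathcal K$. Let $B_0$ be its constant in Theorem 2, and let $I$ be the set of exceptional indices. For $i\notin I$ we have $f_\alpha(\lambda_{in})\le B_0w_\alpha(B_0\lambda_i)^2/\lambda_i$. Hence

$$V_n\le B_0S_n(B_0)+A_n(B_0), \tag{12}$$

which proves sufficiency.

Conversely, suppose that $V_n=o(n)$ for every kernel in $\mathcal K$. If $A_n(B)\ne o(n)$ for some $B$, then for some $\delta>0$ and infinitely many $n\ge32\kappa$ there is an $(n,B)$-admissible family with $\sum f_\alpha(t_i)>\delta n$. Split it into at most $65\kappa$ subfamilies of size at most $n/(32\kappa)$, and keep the one with the largest sum. Theorem 3 then gives a kernel with $V_n>\delta n/(65\kappa)$ infinitely often, a contradiction. So $A_n(B)=o(n)$ for every $B$.

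Return to the fixed kernel $k$, let $B\ge1$, and put $c=BB_0$. For $i\notin I$ we have $B\lambda_i\le c\lambda_{in}\le cB_0\lambda_i$. The family $(B\lambda_i)_{i\in I}$ has $r_i=B$, and for $1\le r\le B$

$$\sum_{i\in I}B\lambda_i\le BB_0\,\omega(1/n)^2\le B^3B_0\,\omega(1/(nr))^2.$$

It is therefore $(n,B^3B_0)$-admissible. It follows that

$$S_n(B)\le cB_0\sum_{i=1}^nf_\alpha(c\lambda_{in})+BA_n(B^3B_0). \tag{13}$$

The sum on the right is $V_n$ for the kernel $c^{1/2}k\in\mathcal K$. Thus $S_n(B)=o(n)$. □

When there are no exceptional indices, the term $A_n$ may be omitted from (12), and what remains is the estimate of Groetsch and Vogel. For filters of Tikhonov type the supremum over admissible families can be eliminated. Put

$$U_n(B)=\{i\le n:\ \lambda_i+\dots+\lambda_n\le B\omega(1/n)^2\},$$

$$Q_n(B)=\inf_{r\ge1}\Big\{\sum_{i\in U_n(B)}\min(r\lambda_i,\alpha)+\omega(1/(nr))^2\Big\}.$$

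**COROLLARY.** *In the setting of Theorem 4, let the filter be of Tikhonov type.*

(a) *Convergence holds throughout $\mathcal K$ if and only if (2) holds and $Q_n(B)=o(n\alpha^2)$ for every $B\ge1$.*

(b) *If $\omega(1/n)^2=o(n\alpha^2)$, then (2) is necessary and sufficient for convergence for each individual $k\in\mathcal K$ and $x\in N(K)^\perp$. This applies in particular when $\omega(h)=h^{1/2}$ and $n\alpha\to\infty$.*

*Proof.* Every standard filter satisfies $\alpha^2f_\alpha(t)\lesssim\min(t,\alpha)$. For an $(n,B)$-admissible family and any $r\ge1$, (8) therefore gives the two bounds

$$\alpha^2\sum_{i\in I}f_\alpha(t_i)\lesssim\omega(1/n)^2,\qquad \alpha^2\sum_{i\in I}f_\alpha(t_i)\lesssim\sum_{i\in I}\min(r\lambda_i,\alpha)+\omega(1/(nr))^2, \tag{14}$$

with constants depending on $B$. For the second bound, separate the indices with $r_i<r$ from the rest.

For a filter of Tikhonov type, $f_\alpha(ct)\asymp f_\alpha(t)$ for fixed $c>0$, and so $S_n(B)\asymp S_n(1)$. Part (b) now follows from (12), (13), and the first bound in (14).

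For necessity in (a), we show that $Q_n(B)\lesssim\alpha^2A_n(2B)$. If $U=U_n(B)$ is empty, then $Q_n(B)=0$. Otherwise $\sum_U\lambda_i\le B\omega(1/n)^2$, so by continuity there is $r_*\ge1$ for which the numbers $t_i=\min(r_*\lambda_i,\alpha)$ satisfy

$$\sum_{i\in U}t_i=B\omega(1/(nr_*))^2.$$

Here $r_i\le r_*$, and $r_i\lambda_i=t_i$ whenever $r_i>1$. Thus (8) holds for $r>1$, and it holds for $r=1$ with $2B$ in place of $B$. Since $t_i\le\alpha$, we have $f_\alpha(t_i)\asymp t_i/\alpha^2$. Hence $Q_n(B)\le2\sum_Ut_i\lesssim\alpha^2A_n(2B)$.

For sufficiency, let $N$ be the number of $i\le n$ with $\lambda_i\ge\alpha$, and put $\tau=\sum_{N<i\le n}\lambda_i$. By (2), $\tau=o(n\alpha^2)$. Let $(t_i)_{i\in I}$ be $(n,B)$-admissible. If $\tau>\omega(1/n)^2$, then (14) gives $\alpha^2\sum f_\alpha(t_i)\lesssim\tau$. Otherwise let $m=|I\cap[1,N]|$. Since $(\lambda_i)$ is nonincreasing,

$$\sum_{N-m<i\le n}\lambda_i\le\sum_{i\in I}\lambda_i+\tau\le(B+1)\omega(1/n)^2,$$

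so all indices $N-m<i\le n$ lie in $U_n(B+1)$. Also, for $r\ge1$,

$$\sum_{i\in I}\min(r\lambda_i,\alpha)\le\sum_{N-m<i\le n}\min(r\lambda_i,\alpha).$$

By (14), $\alpha^2\sum f_\alpha(t_i)\lesssim Q_n(B+1)$. In either case $\alpha^2A_n(B)\lesssim\tau+Q_n(B+1)=o(n\alpha^2)$. □

*Remark.* If $\omega(h)=h^\theta$ with $0<\theta<1$, Theorems 3 and 4 remain true when $\mathcal K$ is restricted to jointly continuous kernels, which are those considered in [5]. The numbers $\lambda_{in}$ do not depend on the choice of $(\varphi_i)$ in (10), so it suffices to find one choice that makes (10) jointly continuous. We use the classical device of random signs.

Take $[a,b]=[0,1]$, without loss of generality, and $\varphi_i(t)=\pm\sqrt2\cos i\pi t$ with independent fair signs. The functions $b_m=(\sum_{i>m}\lambda_i\psi_i^2)^{1/2}$ are uniformly $\theta$-Hölder by (9), and $\int b_m^2=\sum_{i>m}\lambda_i\lesssim m^{-2\theta}$ by (7). Averaging over an interval of length $m^{-\theta}$ gives $\sup b_m^2\lesssim m^{-\theta^2}$. An increment of the random series over a distance $h\le1$ in $(s,t)$ therefore has variance $\lesssim h^{2\theta}+m^2h^2+m^{-\theta^2}$, which is $\lesssim h^{\theta^2/2}$ for $m=\lceil h^{-1/2}\rceil$. Khintchine's inequality and Kolmogorov's continuity theorem give a jointly continuous version. Almost surely it represents $k_s$ for all rational $s$, and hence for all $s$.

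## 3. Some Particular Decay Rates.

In this section the filter is any standard filter, so the conclusions cover all three methods of Section 1, with $\alpha^{-1}=m$ for Landweber iteration. Each class below contains the kernel (10) with $\psi_i(s)=\sqrt2\cos i\pi s$, for which the sum in (9) is $\lesssim\sum\lambda_i\min(1,i|s-s'|)^2$. We use (14) together with

$$\sum_{i\le n,\ \lambda_i\ge\alpha}\lambda_i^{-1}\lesssim S_n(B)\lesssim\sum_{i\ge1}\min(\lambda_i^{-1},\lambda_i/\alpha^2). \tag{15}$$

*Polynomial decay.* Let $\lambda_i=i^{-p}$ and $\omega(h)=h^\theta$, where $0<\theta<1$ and $\theta\le(p-1)/2$. Then convergence holds throughout $\mathcal K$ if and only if

$$\alpha^{-1}=o(n^{q/(q+1)}),\qquad q=\min\{p,\ 1+2\theta(p+1)\}. \tag{16}$$

To see this, note that the outer terms of (15) have orders $\min(n,\alpha^{-1/p})^{p+1}$ and $\alpha^{-1-1/p}$. Hence $S_n(B)=o(n)$ if and only if $\alpha^{-1/p}=o(n\alpha)$, that is, $\alpha^{-1}=o(n^{p/(p+1)})$. Assume this, and define $M$ and $r_*$ by

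$$M^{1+2\theta p}=\alpha^{-1}(n\alpha)^{-2\theta},\qquad r_*=\alpha M^p,$$

so that $\alpha M=\omega(1/(nr_*))^2$. Since $\sum_i\min(ri^{-p},\alpha)\lesssim\alpha(r/\alpha)^{1/p}$, the choice $r=\max(1,r_*)$ in (14) gives $\alpha A_n(B)\lesssim\alpha^{-1/p}+M$. Thus $M=o(n\alpha)$ implies $A_n(B)=o(n)$.

If instead $M\ge\delta n\alpha$ for some $\delta>0$ and infinitely many $n$, take $t_i=\alpha$ for $\alpha^{-1/p}\le i\le\delta n\alpha$. For these $n$ we have $1\le r_i\le r_*$ and $\sum r_i\lambda_i\le\alpha M$, so the family is $(n,1)$-admissible once $n$ is large. It has $(\delta+o(1))n\alpha$ members, and $f_\alpha(\alpha)\gtrsim1/\alpha$. Hence $A_n(1)\ne o(n)$. Finally,

$$\big(M/(n\alpha)\big)^{1+2\theta p}=\alpha^{-1}(n\alpha)^{-1-2\theta(p+1)},$$

and (16) follows.

Condition (2) is therefore exact when $\theta\ge(p-1)/(2p+2)$ and insufficient for smaller $\theta$. For instance, $p=4$ and $\theta=1/10$ give the exponent $2/3$ in (16), in place of $4/5$. By Theorem 3 and the Remark, there is a jointly continuous kernel with $\lambda_i(K)=i^{-4}$ for which Tikhonov regularization on equally spaced points, with $\alpha=n^{-3/4}$, converges for no $x$, although (2) holds.

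*Exponential decay.* Let $\lambda_i=e^{-pi}$ with $p>0$, and let $\omega(h)=h^\theta$. Then convergence holds throughout $\mathcal K$ if and only if

$$\alpha^{-1}=o(n)\quad(1/2\le\theta<1),\qquad \alpha^{-1}=o(n/\log n)\quad(0<\theta<1/2).$$

Indeed, (15) gives $\min(e^{pn},\alpha^{-1})\lesssim S_n(B)\lesssim\alpha^{-1}$, so $S_n(B)=o(n)$ if and only if $n\alpha\to\infty$. Assume this. For $\theta\ge1/2$, the first bound in (14) gives $A_n(B)\lesssim1/(n\alpha^2)=o(n)$. For $\theta<1/2$, the second bound with $r=\alpha^{-1/(2\theta)}$ gives $A_n(B)\lesssim\alpha^{-1}\log n$.

Conversely, suppose that $\theta<1/2$ and $n\alpha=O(\log n)$ along a subsequence. Take $t_i=\alpha$ for the indices with $\alpha\le\lambda_i\le n^{-2\theta}$, whose number is of order $\log n$. Here $r_i=1$ and $\sum\lambda_i\le Bn^{-2\theta}$ with $B=(1-e^{-p})^{-1}$. The family is admissible, so $A_n(B)\gtrsim\alpha^{-1}\log n\gtrsim n$ along the subsequence.

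*Continuity alone.* Let $(\lambda_i)$ be any positive nonincreasing summable sequence. Consider all kernels with $\lambda_i(K)\asymp\lambda_i$ for which $s\mapsto k_s$ is continuous in $L^2$. Convergence holds for all of them if and only if

$$\alpha^{-1}=O(n^{1/2}).$$

Sufficiency follows from (14) and (15). For any modulus, $A_n(B)\lesssim\omega(1/n)^2/\alpha^2$ and $S_n(B)\lesssim\alpha^{-2}\sum\min(\lambda_i,\alpha)$, and both are $o(\alpha^{-2})$.

For necessity, suppose that $n\alpha^2\to0$ along a subsequence. Take $t_i=\alpha$ for the last $\lceil n\alpha\rceil$ indices $i\le n$, and put $\delta_n=\sum r_i\lambda_i$ and $\rho_n=\max r_i$. For large $n$ in the subsequence,

$$\delta_n\le\alpha\lceil n\alpha\rceil+\sum_{i>n/2}\lambda_i\to0.$$

Pass to a further subsequence $\mathcal N$ with $\sum_{n\in\mathcal N}\delta_n<\infty$, and define

$$\omega(h)^2=\sum_i\lambda_i\min(1,ih)+\sum_{n\in\mathcal N}\delta_n\min(1,n\rho_nh).$$

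This is a modulus with $\beta=1/2$, and its class contains the cosine kernel. For $n\in\mathcal N$ and $r\le\rho_n$ we have $\omega(1/(nr))^2\ge\delta_n$, so the chosen families are $(n,1)$-admissible. Hence $A_n(1)\gtrsim n$ on $\mathcal N$, and Theorem 4 gives a kernel for which convergence fails. Thus, when only continuity in the mean is known, no rate of eigenvalue decay enlarges the range of parameters for which convergence is guaranteed.
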